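# The Probability That All Maximal Nondominated Faces Have Dimension p − 1 in Random Multiobjective Linear Programs

Claude

*Autonomous unpublished manuscript*

Abstract- **The coverage guarantee of the revised normal boundary intersection method assumes that all maximal nondominated faces of an MOLP with $p$ objectives have dimension $p-1$. We determine how often this holds for $n$ box-constrained variables with independent, identically distributed cost columns, for fixed $p$ and large $n$. For three independent centered Gaussian objectives the probability converges to a number between $27/64$ and $\pi^3/64$. For $p\ge4$, and any distribution whose column directions have a density bounded away from zero and infinity, it is $\Theta(n^{-\gamma})$ with $\gamma=p(p-2)^2-p+1$. Four objectives thus give $\Theta(n^{-13})$. We also describe the rare instances that satisfy the assumption. Finally, we show that it usually fails for $p\ge4$ fixed independent linear objectives under many random spherically distributed constraints.**

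## 1 Introduction

A multiobjective linear program (MOLP) usually has infinitely many nondominated points, and a decision maker can inspect only a few. Shao and Ehrgott [12] select such points with the revised normal boundary intersection (NBI) method, which shoots parallel rays from a grid of reference points. Their coverage guarantee [12, Theorem 8] has one hypothesis: every maximal nondominated face has dimension $p-1$, where $p$ is the number of objectives.

This looks like a nondegeneracy condition that almost all data should satisfy. Yet the assignment example in the same paper violates it. We ask which case is typical. For random objectives on a box with many variables, the answer depends sharply on $p$. With two objectives the hypothesis almost always holds. With three independent centered Gaussian objectives it holds a little less than half of the time. With four or more, under a density assumption on the costs, its probability decays as a power of the number of variables. The exponents are $13,41,91,\dots$ for $p=4,5,6,\dots$.

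In Section 2 we show that the hypothesis is exactly what the method needs for its coverage error to vanish on generically placed grids. Section 3 describes the model and earlier work. Section 4 counts the maximal faces of each dimension and derives the probabilities above. Section 5 treats fixed objectives with random constraints.

## 2 Discrete Representations and Pure Nondominated Sets

Let $Y\subset\mathbb R^p$ be a polytope and $Y_N$ its nondominated set under minimization. A face of $Y$ is nondominated if it lies in $Y_N$. It is maximal if no other nondominated face contains it. Let $M_k$ be the number of maximal nondominated faces of dimension $k$, and let $e$ be the vector of ones.

**Definition 1.** The coverage error [9] of a finite set $R\subset Y_N$ is $\max_{y\in Y_N}\min_{r\in R}\|y-r\|$. It is infinite if $R$ is empty.

**Definition 2.** $Y_N$ is called pure if $M_k=0$ for all $k\le p-2$.

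The revised NBI method returns the nondominated points on the lines $q+\mathbb Re$, where $q$ runs through the reference points. Let $Q_1,Q_2,\dots$ be locally finite subsets of $e^\perp$ whose covering radii tend to zero, such as finer and finer simplex grids. For a shift $w\in e^\perp$ put $R_m=Y_N\cap(Q_m+w+\mathbb Re)$.

**Proposition 3.** *If $Y_N$ is pure, the coverage error of $R_m$ tends to zero for every $w$. Otherwise it stays bounded away from zero for almost every $w$.*

*Proof.* Projection along $e$ is injective on $Y_N$. It maps a nondominated face of dimension $p-1$ onto a full-dimensional polytope in $e^\perp$, in which the reference points become dense. This proves the first claim.

A maximal face $F$ of smaller dimension projects to a null set. For almost every $w$, no $R_m$ meets $F$. A relative interior point of $F$ has positive distance from all other maximal faces, and hence from all $R_m$. ∎

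## 3 The Model and Existing Results

### 3.1 Preliminaries

Except in Section 5, we consider

$$\min\{Cx:x\in[0,1]^n\},\qquad Y=C[0,1]^n. \tag{1}$$

The columns $c_1,\dots,c_n\in\mathbb R^p$ of $C$ are independent and identically distributed. We make the following assumption.

**(A)** The direction $u_j=c_j/\|c_j\|$ has a density on the unit sphere that lies between two positive constants.

This covers Gaussian columns with any mean and any positive definite covariance, and uniform entries in $[-1,1]$. Throughout, $p$ is fixed and $n$ is large. The letters $K$ and $\kappa$ denote positive constants that depend only on $p$ and the distribution, and may change from line to line.

Let $W=\{\lambda\in\mathbb R^p_>:\langle e,\lambda\rangle=1\}$. A face is nondominated if and only if it lies in the set $F(\lambda)$ of minimizers of $\langle\lambda,y\rangle$ over $Y$ for some $\lambda\in W$ (see [5]). For $J\subset\{1,\dots,n\}$ define the *section*

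$$S_J=\{\lambda\in W:\langle\lambda,c_j\rangle=0\text{ for all }j\in J\}.$$

A column $l\notin J$ *cuts* $J$ if $c_l^\perp$ meets $S_J$. We call $J$ *uncut* if $S_J\ne\emptyset$ and no column cuts it.

Almost surely, any $p$ of the vectors $c_1,\dots,c_n,e_1,\dots,e_p$ are linearly independent, where the $e_i$ are the unit vectors. We assume this from now on.

**Lemma 4.** *$M_k$ is the number of uncut sets of size $k$. If $S_J\neq\emptyset$ and $|J|\le p-2$, the closure of $S_J$ has at least two vertices. For any two of them, $v$ and $v'$, there are indices $i,l$ with $v_i=0<v'_i$ and $v'_l=0<v_l$.*

*Proof.* Let $J$ be the set of columns orthogonal to $\lambda$. Then $F(\lambda)$ is a translate of $\sum_{j\in J}[0,c_j]$ and has dimension $|J|$. We have $F(\lambda)\subset F(\mu)$ exactly when the sign vector of $\mu^TC$ arises from that of $\lambda^TC$ by changing entries to zero.

If $J$ is cut, move from $\lambda$ towards a cutting point until the first new zero appears. This gives a larger face. If $J$ is uncut, the sign vector is constant on $S_J$, and it defines one maximal face.

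Finally, a nonempty $S_J$ has dimension $p-1-|J|$. Each vertex of its closure has exactly $p-1-|J|$ zero coordinates and is determined by their positions. ∎

For $p=2$, Lemma 4 shows that $Y_N$ is pure as soon as one column has entries of both signs. Purity then fails only with exponentially small probability.

### 3.2 Survey of Existing Results

The revised NBI method combines global shooting [1] with the NBI method [4]. The later analysis in [13] imposes a width condition on the projected maximal faces, which again requires them to have dimension $p-1$. Covering the whole nondominated set remains an aim of newer methods of this family [7]. In data envelopment analysis, Olesen and Petersen [8] emphasize that a frontier may lack full-dimensional efficient facets.

The description of (1) by a hyperplane arrangement is standard. Schulze, Klamroth and Stiglmayr [11] use it to bound the number of extreme supported solutions.

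Probabilistic work has concentrated on counting efficient solutions. Küfer [6] studies the average number of efficient vertices under random constraints, in the tradition of Borgwardt [2]. Brunsch and Röglin [3] give smoothed bounds for discrete problems. Such counts do not show whether a face of low dimension lies in a larger nondominated face. We know of no earlier estimate of the probability of purity. Our tools from integral geometry are classical and can be found in [10].

### 3.3 An Example

The example in [12, Section 3.5] has the nondominated extreme points $(11,11,14)$, $(19,14,10)$, $(13,16,11)$ and $(15,9,17)$. The first three span a nondominated triangle. The weight $(1,5,2)$ exposes the edge from $(11,11,14)$ to $(15,9,17)$.

This edge is maximal, because $(11,11,14)$ dominates a point on each of the other two segments from $(15,9,17)$. So the minimizer of the second objective lies at the free end of an edge, and $Y_N$ is not pure. We will meet the same configuration in Section 4.2.

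## 4 Random Objectives on a Box

A section is likely to be uncut only if it is very small. Small sections lie near faces of $W$ of codimension at least two. We first estimate how often they occur.

**Small Coordinates.** The following bound will be used twice.

**Lemma 5.** *Let $L\subset\mathbb R^p$ be a fixed subspace of dimension $k+1$ that contains a unit vector with $i$th coordinate at least $1/2$. Let $v$ be a unit vector in $L$ orthogonal to $k$ given random columns. Then $\Pr(|v_i|\le r)\le Kr$.*

*Proof.* The case $k=0$ is immediate. Otherwise, by (A), we may assume uniform directions at the cost of a constant factor. Then $\pm v$ is uniform on the unit sphere of $L$, and the $i$th coordinate functional has norm at least $1/2$ on $L$. ∎

**Short Sections.** Let $1\le k\le p-2$. Split off the first $k$ coordinates, writing $\lambda=(x,y)$ and $u_j=(a_j,b_j)$. A *site* consists of a point $x^*\in\mathbb R^k_>$ with coordinate sum one and vectors $a^1,\dots,a^k\perp x^*$, any $k-1$ of which are linearly independent.

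Let $\Omega_k$ be a spherical cap of small radius $\rho$ about the direction of $(a^k,e)$. For $i<k$, let $\Omega_i$ be a cap of much smaller radius $\rho'$ about the direction of $(a^i,0)$. All sites and radii will be fixed independently of $n$.

Suppose $u_i\in\Omega_i$ for $i=1,\dots,k$. The equations $\langle e,\lambda\rangle=1$ and $\langle u_i,\lambda\rangle=0$, $i<k$, have the solution $x=\xi+Dy$. Here $\xi\to x^*$ and $D\to-x^*e^T$ as $\rho'\to0$. On this solution set,

$$\langle u_k,\lambda\rangle=\langle a_k,\xi\rangle+\langle b_k+D^Ta_k,\,y\rangle. \tag{2}$$

For small radii, all entries of $b_k+D^Ta_k$ lie between two positive constants. We call a set $J$ of $k$ columns *$\epsilon$-short* at the site if, in some order, they lie in these caps and satisfy $-\epsilon\le\langle a_k,\xi\rangle<0$.

**Lemma 6.** *For all sufficiently small $\epsilon$ the following hold.*

1. *If $J$ is $\epsilon$-short, then $S_J$ is nonempty and lies within distance $K\epsilon$ of $(\xi,0)$.*
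2. *A given $J$ is $\epsilon$-short with probability between $\kappa\epsilon$ and $K\epsilon$.*
3. *Let $\epsilon=tn^{-k}$ with $1\le t\le(\log n)^{2k}$. The probability that a given set of at least $n/2$ columns contains no $\epsilon$-short set is at most $K\exp(-\kappa t^{1/k})$.*

*Proof.* By (2), the solutions with $y>0$ form a nonempty simplex on which $\|y\|\le K\epsilon$. There $x=\xi+Dy>0$. This proves part 1.

Given $u_i\in\Omega_i$ for $i<k$, the hyperplane $\langle a,\xi\rangle=0$ passes within $\rho/2$ of the center of $\Omega_k$. The required strip in $\Omega_k$ therefore has probability at least $\kappa\epsilon$.

In the other direction, shortness implies $|\det(a_1,\dots,a_k)|\le K\epsilon$. When the other columns lie in their caps, this determinant is a linear function of any one $a_i$, with gradient bounded away from zero. Thus the probability of shortness is at most $K\epsilon$, even conditionally on any $k-1$ of the columns. This proves part 2.

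Let $Z$ count the short sets among $N=\lceil nt^{-1/k}\rceil$ columns. Then $\mathbb EZ\ge\kappa N^k\epsilon\ge\kappa$. The conditional bound gives $\mathbb EZ^2\le(1+KN^k\epsilon)\mathbb EZ$. Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\kappa$. There are at least $\lfloor t^{1/k}/4\rfloor$ disjoint, and therefore independent, groups of this size. Part 3 follows. ∎

### 4.1 The Number of Maximal Faces

Let $|J|=k$ with $1\le k\le p-2$. When $S_J$ is nonempty, let $\Delta$ be its diameter. Each further column cuts $J$ with probability at least $\kappa\Delta$.

If $\Delta\le r$, Lemma 4 gives a vertex $v'$ with $0<v'_i\le r$. Apply Lemma 5 to each coordinate subspace of dimension $k+1$ that could contain $v'$. We obtain $\Pr(S_J\ne\emptyset,\ \Delta\le r)\le Kr$, and so

$$\Pr(J\text{ is uncut})\le\mathbb E\big[\exp(-\kappa(n-k)\Delta);\,S_J\ne\emptyset\big]\le K/n.$$

Conversely, $J$ is $(1/n)$-short with probability at least $\kappa/n$. It is then uncut with probability at least $(1-K/n)^n\ge\kappa$.

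If $|J|=p-1$, then $S_J$ is a single point with constant positive probability, and $J$ is then uncut. The empty set is uncut with probability at most $(1-\kappa)^n$. Summing over $J$ proves the next theorem.

**Theorem 7.** *For problem (1) under (A), $\mathbb EM_0$ is exponentially small in $n$, and*

$$\mathbb EM_k=\Theta(n^{k-1})\quad(1\le k\le p-2),\qquad \mathbb EM_{p-1}=\Theta(n^{p-1}).$$

The expected number of faces that violate the hypothesis is therefore bounded for $p=3$ and unbounded for $p\ge4$.

### 4.2 Three Objectives

Let $p=3$, and let the columns be centered Gaussian with positive definite covariance $\Sigma$. The map $\lambda\mapsto\Sigma^{1/2}\lambda$, followed by normalization, turns $W$ into a spherical triangle. It turns the planes $c_j^\perp$ into independent uniform great circles. Let $\alpha_1,\alpha_2,\alpha_3$ be the angles of the triangle. They equal $\pi/2$ when $\Sigma$ is diagonal.

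By Lemma 4, $M_1$ counts the chords of the triangle that no other circle crosses.

**Reduction to the Corners.** Each chord separates one vertex from the other two. If its length is $\ell$, it lies within distance $K\ell$ of that vertex. Thus a circle produces a chord of length at most $r$ with probability at most $Kr$.

Another circle crosses the chord with probability $\ell/\pi$. So the expected number of uncrossed chords longer than $r/n$ is at most

$$K\sum_{j\ge0}(r+j+1)\exp\big(-(r+j)/(2\pi)\big). \tag{3}$$

This tends to zero as $r\to\infty$, uniformly in $n$.

Near each vertex, project centrally onto the tangent plane and magnify by $n/(2\pi)$. The triangle becomes a wedge and the circles become lines. Describe a line by its normal direction $\theta$ and its distance $h$ from the apex. The intensity of the lines converges to $d\theta\,dh$, uniformly for bounded $h$.

A circle passes within $O(1/n)$ of two vertices with probability $O(n^{-2})$. By the Poisson limit theorem, the lines meeting bounded discs about the three apexes converge in total variation to three independent Poisson line processes. In each process, the mean number of lines meeting a convex set is its perimeter, a segment being counted twice.

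Let $N(\alpha)$ be the number of uncrossed chords of such a process in a wedge of angle $\alpha$. Let $n\to\infty$ with the discs fixed, and then enlarge the discs using (3). It follows that $M_1$ converges in distribution to $N(\alpha_1)+N(\alpha_2)+N(\alpha_3)$, with independent summands. Also $\Pr(M_0>0)\to0$.

**Estimates in a Wedge.** A chord cuts off a triangle of height $h$ with base angles $\theta\in(0,\pi-\alpha)$ and $\theta'=\pi-\alpha-\theta$. The length of the chord and the perimeter of this triangle are

$$\ell=\frac{h\sin\alpha}{\sin\theta\sin\theta'},\qquad s=\frac{h\cos(\alpha/2)}{\sin(\theta/2)\sin(\theta'/2)}.$$

By the Mecke formula [10], the mean number of lines with a given property is the integral of the probability that an added line has it. Hence

$$\mathbb EN(\alpha)=\iint \exp(-2\ell)\,dh\,d\theta=\frac{1+(\pi-\alpha)\cot\alpha}{4}. \tag{4}$$

At most one line cuts off a triangle that no other line meets. Such a line exists with probability

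$$\iint \exp(-s)\,dh\,d\theta=1-\frac{\pi-\alpha}{2}\tan\frac\alpha2. \tag{5}$$

In that case $N(\alpha)\ge1$, and an individual minimum lies at the free end of an edge, as in Section 3.3.

Finally, take the line that meets a given side of the wedge nearest to the apex. Its angle with that side has density $\frac12\sin\theta$ on $(0,\pi)$. It therefore misses the other side with probability $\sin^2(\alpha/2)$. It then crosses every chord, so $N(\alpha)=0$.

This observation, Markov's inequality applied to (4), and (5) give the following bounds.

**Theorem 8.** *For problem (1) with $p=3$ and centered nondegenerate Gaussian columns, $\Pr(Y_N\text{ is pure})$ converges to $q=\prod_i\Pr(N(\alpha_i)=0)$. Moreover,*

$$0<\prod_{i=1}^3\max\Big\{\sin^2\frac{\alpha_i}2,\ \frac{3-(\pi-\alpha_i)\cot\alpha_i}4\Big\}\le q\le\prod_{i=1}^3\frac{\pi-\alpha_i}2\tan\frac{\alpha_i}2<1.$$

*For independent objectives, $0.42<27/64\le q\le\pi^3/64<0.49$.*

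### 4.3 Four or More Objectives

Now let $p\ge4$, assume only (A), and put

$$d=p-2,\qquad \gamma=p(p-2)^2-p+1.$$

Theorem 7 might suggest that purity is exponentially unlikely. It is not, because one exceptional column can cut all the short sections along a face of $W$.

**Constructing Pure Instances.** For $i=1,\dots,p-1$, a column has *type $i$* if it is a positive multiple of

$$w^i=e_i-\sum_{l\ne i}\delta_{il}e_l.$$

Here $0<\delta_{il}<\epsilon$ for all $l$, with the single exception that $1<\delta_{p-1,p}<2$. Each type $i\le d$ has probability $\Theta(\epsilon^{d+1})$. Type $p-1$ has probability $\Theta(\epsilon^d)$.

**Lemma 9.** $\Pr(Y_N\text{ is pure})\ge\kappa n^{-\gamma}$.

*Proof.* Fix distinct indices $j_1,\dots,j_{p-1}$. Condition on these columns, with column $j_i$ of type $i$.

Suppose that $J$ is uncut and $|J|\le d$. Choose $v,v',i,l$ as in Lemma 4. Exchanging $v$ and $v'$ if necessary, we have $i<l$, so $i\le p-1$. Since $v_i=0$, we get $\langle w^i,v\rangle<0$, and in particular $j_i\notin J$.

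We also have $\langle w^i,v'\rangle\ge v'_i-\epsilon$. This holds for $i=p-1$ too, because then $l=p$ and $v'_p=0$. Column $j_i$ does not cut $J$, so

$$0<v'_i\le\epsilon. \tag{6}$$

We bound the probability of (6). Let $Z$ be the set of zero coordinates of $v'$, let $A=\{a:j_a\in J\}$, and let $J_0=J\setminus\{j_a:a\in A\}$. The sets $A$, $Z$ and $\{i\}$ are disjoint, since $w^a$ is negative on weights with $\lambda_a=0$. The subspace

$$L=\{\lambda:\lambda_z=0\ (z\in Z),\ \langle w^a,\lambda\rangle=0\ (a\in A)\}$$

has dimension $|J_0|+1$. The vector $v'$ lies in $L$ and is orthogonal to the columns in $J_0$.

Solve the equations of $L$ with $\lambda_i=1$ and with support in $A\cup\{i\}$. Only coefficients $\delta$ smaller than $\epsilon$ occur, so the solution is $e_i+O(\epsilon)$. Lemma 5 therefore applies. For given $A,Z,i,J_0$, it bounds the probability of (6) by $K\epsilon$. There are at most $Kn^d$ such choices.

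The probability that some further column has a type is at most $Kn\epsilon^d$. Take $\epsilon=\kappa n^{-d}$ with $\kappa$ small. With conditional probability at least $1/2$, the set $Y_N$ is pure and no further column has a type. These events are disjoint for different tuples $(j_1,\dots,j_{p-1})$. Hence

$$\Pr(Y_N\text{ is pure})\ge\kappa n^{p-1}\epsilon^{d(d+1)+d}\ge\kappa n^{p-1-pd^2}=\kappa n^{-\gamma}.\qquad∎$$

**Purity Forces Exceptional Columns.** A column is *$\eta$-flat* for a pair of objectives if all other coordinates of its direction have absolute value at most $\eta$.

For each pair we use Lemma 6 with $k=d$, letting the other $d$ objectives play the role of the first $k$ coordinates. We fix $H=d(\gamma+2)$ sites for the pair, with points $x^1,\dots,x^H$ of which any $d$ are linearly independent.

At each site, choose the vectors $a^i$ so that none is orthogonal to the point of another site. This is possible because $d\ge2$. Then take the caps so small that the following hold.

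- Any $d$ points $\xi$ from different sites form a matrix with inverse of norm at most $K$.
- If $u$ lies in a cap of one site and $\xi$ belongs to another, then $|\langle u,(\xi,0)\rangle|\ge\kappa$.

Let $\mathcal B(t)$ be the event that some site of some pair has no $tn^{-d}$-short set. For a constant $K_1$, let $\mathcal F(t)$ be the event that every pair has a $K_1tn^{-d}$-flat column.

**Lemma 10.** *There is a choice of $K_1$ with the following property. For $1\le t\le(\log n)^{2d}$, the probability that $Y_N$ is pure while neither $\mathcal B(t)$ nor $\mathcal F(t)$ occurs is at most $n^{-\gamma-1}$.*

*Proof.* Put $\epsilon=tn^{-d}$, and consider a pair without a $K_1\epsilon$-flat column. Since $\mathcal B(t)$ fails, its sites have short sets $J_1,\dots,J_H$, with points $\xi^1,\dots,\xi^H$. By the second property of the caps, these sets are disjoint, and no column of one cuts another.

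Purity requires every $J_h$ to be cut. By Lemma 6, a column $u=(a,b)$ that cuts $J_h$ satisfies

$$|\langle a,\xi^h\rangle|\le K\epsilon. \tag{7}$$

If one column satisfied (7) at $d$ sites, the first property would give $\|a\|\le K\epsilon$. For a suitable $K_1$, that column would be flat. So at least $H/d=\gamma+2$ distinct columns outside $\bigcup_hJ_h$ satisfy (7) at some site.

Given the columns in the $J_h$, each other column does so independently with probability at most $K\epsilon$. A union bound over the pair, the sets $J_h$ and the cutting columns gives

$$K(n^d\epsilon)^H(n\epsilon)^{\gamma+2}\le Kt^{H+\gamma+2}n^{-\gamma-2}\le n^{-\gamma-1}.\qquad∎$$

**The Cheapest Family of Exceptional Columns.** A column is *$\eta$-axial* for objective $i$ if all coordinates of its direction except the $i$th have absolute value at most $\eta$. Let $\eta<p^{-1/2}$, so that every direction has a coordinate exceeding $\eta$ in absolute value. A column that is flat for two different pairs is then axial for their common objective.

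Suppose that $\mathcal F(t)$ occurs, and put $\eta=K_1tn^{-d}$. Let $m$ be the number of objectives without an axial column. Every pair of these $m$ objectives needs its own flat column, and this column is not axial. We therefore find $p-m$ axial columns and $\binom m2$ flat columns, all distinct.

The expected number of such families is at most

$$K(n\eta^{d+1})^{p-m}(n\eta^d)^{\binom m2}\le Kt^Kn^{-g(m)}, \tag{8}$$

where

$$g(m)=(p-m)(d^2+d-1)+\binom m2(d^2-1).$$

The difference $g(m+1)-g(m)$ equals $m(d^2-1)-(d^2+d-1)$. Since $d\ge2$, it is negative for $m\le1$ and positive for $m\ge2$. So $g$ has its unique minimum at $m=2$, and $g(2)=\gamma$. In particular, $\Pr(\mathcal F(1))\le Kn^{-\gamma}$.

The event $\mathcal B(t)$ remains true when columns are deleted. Delete the family counted in (8), and apply part 3 of Lemma 6 to the remaining columns, which are independent of it. This yields

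$$\Pr\big(\mathcal F(2t)\cap\mathcal B(t)\big)\le Kt^Kn^{-\gamma}\exp(-\kappa t^{1/d}). \tag{9}$$

Let $t^*$ be the largest power of two not exceeding $(\log n)^{2d}$. Either $\mathcal F(1)$ occurs, or $\mathcal F(2t)\setminus\mathcal F(t)$ occurs for a power of two $t<t^*$, or $\mathcal F(t^*)$ fails. By Lemma 6, Lemma 10 and (9),

$$\Pr(Y_N\text{ is pure})\le Kn^{-\gamma}\Big(1+\sum_{t=1,2,4,\dots}t^K\exp(-\kappa t^{1/d})\Big)+\frac{K\log\log n}{n^{\gamma+1}}+K\exp(-\kappa\log^2n). \tag{10}$$

The series converges, so the right-hand side is $O(n^{-\gamma})$.

The same estimate describes the pure instances. Let $t_0$ be the largest power of two with $K_1t_0\le\log n$. Using only the terms $t\ge t_0$ in (10), we see that purity without $\mathcal F(t_0)$ has probability $o(n^{-\gamma})$. By (8), so does $\mathcal F(t_0)$ with $m\ne2$. Together with Lemma 9, this proves our main result.

**Theorem 11.** *For problem (1) under (A), with $p\ge4$ fixed and $n\to\infty$,*

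$$\Pr(Y_N\text{ is pure})=\Theta\big(n^{-(p(p-2)^2-p+1)}\big).$$

*Put $\eta=n^{-(p-2)}\log n$. Conditionally on purity, with probability tending to one, $p-2$ different objectives have $\eta$-axial columns, and a further column is $\eta$-flat for the remaining two objectives.*

Thus a typical pure instance contains $p-2$ variables that each affect essentially one objective, and a further variable that affects essentially only the other two.

## 5 Application to Random Constraints

Short sections also occur when the feasible set is not a box. In this section $n\ge p\ge4$ and a matrix $C\in\mathbb R^{p\times n}$ of rank $p$ are fixed, and constants may depend on them. Following [2], let

$$X=\{x\in\mathbb R^n:\langle a_i,x\rangle\ge-1,\ i=1,\dots,m\},\qquad Y=CX, \tag{11}$$

where the $a_i$ are independent uniform unit vectors and $m\to\infty$. By Wendel's formula [14], $X$ is unbounded with probability at most $2^{1-m}\sum_{i<n}\binom{m-1}i$.

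**A Local Configuration.** Let $\Gamma=C^T\mathbb R^p_\geqq$, and let $V$ be the span of the first $p-2$ rows of $C$. The projection $Q$ of $\Gamma$ onto $V^\perp$ is a pointed two-dimensional cone. We have $\Gamma\subset V+Q$, with equality near any relative interior point of $\Gamma\cap V$.

Put $s=n-p+2=\dim V^\perp$. Choose a hyperplane in $V^\perp$ that crosses both boundary rays of $Q$ away from the origin. In it, choose a simplex with vertices $b^1,\dots,b^s$ whose relative interior contains the resulting segment. Scale the configuration so that the smallest sphere through these vertices lies within distance $1/2$ of the origin.

Let $h=m^{-1/(n-1)}$. Let $z$ range over the unit vectors in a fixed small closed patch of the relative interior of $\Gamma\cap V$. The *window* at $z$ consists of the directions of $z+hb$, where $b\perp z$ and $\|b\|<1$. In the coordinate $b$, the cone $\Gamma$ appears as $(V\cap z^\perp)+Q$, which is the same for every $z$ up to isometry.

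Call a window *good* if it contains exactly $s$ of the $a_i$, one within a small fixed distance $\rho$ of each $b^j$. Let $B$ be their index set.

**A Good Window Excludes Purity.** For small $\rho$ and large $m$, the smallest cap with these $s$ vectors on its boundary lies in the window. It therefore contains no other $a_i$. A suitable negative multiple of its center satisfies the constraints in $B$ with equality and all others strictly. So $B$ defines a face $G$ of $X$ of dimension $p-2$. The linear objectives minimized on all of $G$ form the cone $\operatorname{pos}\{a_i:i\in B\}$.

The affine hull of the $b^j$ meets $(V\cap z^\perp)+\operatorname{span}Q$ transversally in a line. This line leaves $(V\cap z^\perp)+Q$ at two relative interior points of the simplex. Both facts persist for small $\rho$.

Consequently, $\Gamma\cap\operatorname{span}\{a_i:i\in B\}$ contains some $C^T\lambda$ with $\lambda>0$. All its nonzero points lie in the relative interior of $\operatorname{pos}\{a_i:i\in B\}$. Hence $G$ is efficient and no larger face is. When $X$ is bounded, $CG$ is a maximal nondominated face of dimension at most $p-2$.

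**Many Windows.** The patch has dimension $p-3$, so we can choose $\Theta(h^{-(p-3)})$ disjoint windows. Each has probability mass $\Theta(1/m)$, and their total mass tends to zero.

Reveal their contents one at a time. As long as at most $m/2$ vectors have been found, the next window is good with conditional probability at least $\kappa$. The windows contain more than $m/2$ vectors with probability at most $\exp(-\kappa m)$. This gives our last result.

**Theorem 12.** *Fix $n\ge p\ge4$ and any objective matrix $C$ of rank $p$. In model (11), with probability at least $1-K\exp(-\kappa m^{(p-3)/(n-1)})$, the set $X$ is bounded and $Y_N$ is not pure.*

## 6 Conclusion

On generically shifted grids, the coverage error of the revised NBI method tends to zero exactly when the nondominated set is pure. For random objectives on a box, under the assumptions above, we found a positive limiting probability of purity for $p=3$ and its exact order of decay for every $p\ge4$. Purity is also unlikely for $p\ge4$ under many random spherical constraints.

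These results concern the hypothesis of the guarantee and the limit of fine grids. They do not say that the missed faces are large, nor do they cover sparse or discrete cost distributions. The exact value of $q$ in Theorem 8 and the corresponding probabilities for the assignment polytope remain open.

## References

[1] H. P. Benson and S. Sayin. Towards finding global representations of the efficient set in multiple objective mathematical programming. *Naval Research Logistics*, 44:47–67, 1997.

[2] K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[3] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), 2015.

[4] I. Das and J. E. Dennis. Normal-boundary intersection: A new method for generating the Pareto surface in nonlinear multicriteria optimization problems. *SIAM Journal on Optimization*, 8(3):631–657, 1998.

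[5] M. Ehrgott. *Multicriteria Optimization*. 2nd edition. Springer, 2005.

[6] K.-H. Küfer. On the asymptotic average number of efficient vertices in multiple objective linear programming. *Journal of Complexity*, 14:333–377, 1998.

[7] A. Messac and B. Montaque. Generalized normal constraint (GNC): A complete geometric generalization of the NNC method. arXiv:2607.00405, 2026.

[8] O. B. Olesen and N. C. Petersen. Indicators of ill-conditioned data sets and model misspecification in data envelopment analysis: An extended facet approach. *Management Science*, 42:205–219, 1996.

[9] S. Sayin. Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Mathematical Programming*, 87:543–560, 2000.

[10] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[11] B. Schulze, K. Klamroth, and M. Stiglmayr. Multi-objective unconstrained combinatorial optimization: A polynomial bound on the number of extreme supported solutions. *Journal of Global Optimization*, 74:495–522, 2019.

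[12] L. Shao and M. Ehrgott. Finding representative nondominated points in multiobjective linear programming. In *Proceedings of the 2007 IEEE Symposium on Computational Intelligence in Multicriteria Decision Making*, 2007.

[13] L. Shao and M. Ehrgott. Discrete representation of non-dominated sets in multi-objective linear programming. *European Journal of Operational Research*, 255:687–698, 2016.

[14] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
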